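# How Many Datasets Does Independent Vector Analysis (IVA-G) Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint blind source separation (JBSS) can be scaled to many datasets by separating a subset and regressing the other datasets on the result. We determine how large this subset must be and how much accuracy is lost. Let $N$ be the number of sources and $\gamma$ the identifiability margin of the full problem, a spectral gap of its cross-covariances. For any source correlations with $\gamma>0$ and any number $K$ of datasets, a blindly selected subset of $O(\gamma^{-1}\log N)$ datasets identifies all $K$ demixing matrices. This size is optimal in the worst case. A random subset of $O(\gamma^{-1}\log(N/\gamma))$ datasets retains nearly the whole margin. This gives an algorithm whose time is linear in $K$ and whose sample requirement is logarithmic in $K$. For noisy sources with low effective rank and Fisher information bounded below, the subset method attains the Cramér–Rao bound of all $K$ datasets within a factor $1+\varepsilon$, and we find the exact order of the loss. Finally, we give a model in which every minimizer of the existing coreset criterion is nonidentifiable.**

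***Index Terms*—Joint Blind Source Separation, Independent Vector Analysis, Coresets, Cramér–Rao Bound.**

## I. Introduction

Joint blind source separation (JBSS) recovers $N$ latent sources in each of $K$ datasets by using the dependence between corresponding sources of different datasets. Corresponding sources form a "source component vector" (SCV). A typical application is multi-subject functional magnetic resonance imaging (fMRI), where $K$ can exceed a thousand [1].

The least expensive JBSS methods use only correlations. They include multiset canonical correlation analysis [2], generalized joint diagonalization (GJD) [3], and independent vector analysis with a Gaussian model (IVA-G) [4]. When all datasets are processed together, the identifiability conditions and the Cramér–Rao lower bound (CRLB) are known [4]–[6]. Such processing typically involves all $K^2$ cross-covariances.

To avoid this cost, Gabrielson *et al.* proposed regIVA-G [7], which separates a subset of $K_b$ datasets and regresses each other dataset on it. In [1] they characterized identifiability of the regression step, assuming that the subset's sources are known exactly. They also proposed coreIVA-G, which selects a weighted subset, or *coreset*, by minimizing a discrepancy. The size $K_b$ is chosen heuristically.

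Three questions remain. Does a small subset always exist that identifies both itself and the other datasets? How small can it be? Can the result be as accurate as IVA-G on all $K$ datasets? We answer them in terms of a margin $\gamma$ that quantifies the classical identifiability condition:

- The worst-case subset size is $\Theta(\gamma^{-1}\log N)$, regardless of $K$. No rank or group structure is assumed (Theorem 1).
- A random subset of size $O(\gamma^{-1}\log(N/\gamma))$ preserves the margin to any fixed relative error. This size is optimal for uniform sampling (Theorem 2).
- An algorithm that needs no initialization recovers every source from $T$ samples with error $O(\gamma^{-1}\sqrt{(N+\log K)/T})$, in time linear in $K$ (Theorem 3).
- Under a noise floor and a lower bound on the Fisher information, the loss against the full CRLB has the order of a ridge leverage score. For $r$ groups of equal size it is $O(r/K_b)$ (Theorem 4).
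- At any fixed subset size, exact minimization of the discrepancy of [1] can force a nonidentifiable subset (Theorem 5).

The closest work is [1], [7]. Bi *et al.* [8] study designs with order $\log N$ environments that share one mixing matrix, and Wang *et al.* [9] select data sources for learning a shared subspace. Neither treats correlated datasets with separate mixing matrices. In graph theory, expanders of large minimum degree are known to remain expanders under vertex sampling [10], [11], with bounds that depend on the number of vertices. Theorem 2 uses the positive semidefiniteness of correlations to obtain relative error $\varepsilon$ with no such dependence.

Section II defines the model and the margin, and Section III collects background. Sections IV–VIII prove the five theorems in order. Section IX concludes.

## II. JBSS Problem Formulation

Let $K,N\ge2$ and $[K]=\{1,\dots,K\}$. We observe $T$ samples of

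$$x^{[k]}=A^{[k]}s^{[k]}\in\mathbb R^N,\qquad k\in[K],$$

with $A^{[k]}$ invertible. Sources have zero mean and unit variance, and different SCVs are uncorrelated. The $n$th SCV $(s_n^{[k]})_{k\in[K]}$ has correlation matrix $C_n=(c_n^{kl})$. After whitening, $A^{[k]}$ is orthogonal with columns $a_n^{[k]}$, and the cross-covariances are

$$C^{[k,l]}=A^{[k]}\operatorname{diag}(c_1^{kl},\dots,c_N^{kl})A^{[l]\top}.\tag{1}$$

We seek demixing matrices $W^{[k]}$ up to signs and one permutation common to all datasets.

A subset $S$ is a list of $b=K_b$ datasets, in which repetitions act as weights. For $z$ indexed by $S$, we write $\|z\|^2=\operatorname{avg}_kz_k^2$ and $\operatorname{Var}(z)=\min_a\|z-a\|^2$. For a tuple of matrices, $\|Z\|^2=\operatorname{avg}_k\|Z_k\|_F^2$. Other vectors carry the Euclidean norm $|\cdot|$, and single matrices the spectral norm. We regard sources as unit vectors under the covariance inner product, with $ss^*$ the projection onto $s$. The symbols $C,c>0$ without indices denote absolute constants.

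### A. The identifiability margin

For tuples of $N\times N$ matrices, define

$$Q_S(Z)=\operatorname{avg}_{k,l\in S}\big\|Z_kC^{[k,l]}-C^{[k,l]}Z_l\big\|_F^2 .$$

This form vanishes on the $N$ orthonormal tuples $E_n=(a_n^{[k]}a_n^{[k]\top})_{k\in S}$. The *margin* $\gamma(S)$ is its $(N+1)$th smallest eigenvalue, and $\gamma=\gamma([K])$. The margin is computable without knowing the sources. Commutation equations of this kind are an established tool for simultaneous block diagonalization [12], [13].

In source coordinates, $Q_S$ is the direct sum over ordered pairs $(m,n)$ of the forms

$$q_{mn}(z)=\operatorname{avg}_{k,l\in S}\,(z_kc_n^{kl}-c_m^{kl}z_l)^2 .$$

Thus $\gamma(S)$ is the largest number such that

$$q_{mn}(z)\ge\gamma(S)\|z\|^2\ \ (m\ne n),\qquad q_{nn}(z)\ge\gamma(S)\operatorname{Var}(z).\tag{2}$$

For $m\neq n$, $q_{mn}$ is proportional to the Hessian of the GJD cost under rotations of sources $m$ and $n$. For any $m,n$, its kernel is given by

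$$z_k\,(c_n^{kl},c_m^{kl})=z_l\,(c_m^{kl},c_n^{kl})\quad\text{for all }k,l\in S.\tag{3}$$

If $(c_m^{kl},c_n^{kl})\ne0$, then (3) forces $|z_k|=|z_l|$, and either value determines the other. So $\gamma>0$ exactly when every SCV has a connected correlation graph and no two $C_n$ agree up to sign changes of the sources. For connected SCVs this is the classical identifiability condition [4]–[6].

### B. Identifying subsets

The *coverage* of a source by $S$ is $d_n^i(S)=\operatorname{avg}_{k\in S}(c_n^{ik})^2$. Put $d_n^i=d_n^i([K])$. Then $d_n^i=\langle s_n^{[i]},\Psi_ns_n^{[i]}\rangle$, where $\Psi_n=\operatorname{avg}_{k\in[K]}s_n^{[k]}s_n^{[k]*}$. Expanding the square in $q_{mn}$ gives

$$q_{mn}(z)=\operatorname{avg}_kD_kz_k^2-2\,\big|\operatorname{avg}_kz_k\psi_k\big|^2,\tag{4}$$

with $D_k=d_m^k(S)+d_n^k(S)$ and $\psi_k=s_m^{[k]}\otimes s_n^{[k]}$.

We call $S$ *identifying* if $\gamma(S)>0$ and $d_n^i(S)>0$ for all $n$ and all $i\in[K]$. In that case the $E_n$ are the only tuples of rank-one projections in $\ker Q_S$, so the subset is identified. Every other dataset is then identified by

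$$\operatorname{avg}_{k\in S}C^{[i,k]}a_n^{[k]}a_n^{[k]\top}C^{[k,i]}=d_n^i(S)\,a_n^{[i]}a_n^{[i]\top}.$$

**Lemma 1:** If $b\ge2$, then $\gamma(S)\le2$ and $d_n^i(S)\ge\gamma(S)/2$ for $i\in S$.

*Proof:* Apply the second inequality in (2) to the indicator of entry $i$. The average of $(c_n^{il})^2$ over the other entries is then at least $\gamma(S)/2$. All these terms are at most $c_n^{ii}=1$. ∎

## III. IVA-G and Matrix Concentration: Background

### A. IVA-G and its CRLB

IVA-G minimizes

$$\tfrac12\sum_n\log\det\hat C_n-\sum_k\log|\det W^{[k]}|,$$

where $\hat C_n$ is the sample covariance of the $n$th estimated SCV. If $T<NK$, the rows of the stacked data are linearly dependent. Then $\hat C_1$ can be made singular, and the cost is unbounded below. The fMRI experiment of [1] lies in this regime.

For $m\ne n$, let $z_k=(u_k,v_k)$ consist of the $(m,n)$ and $(n,m)$ entries of $W^{[k]}A^{[k]}$. For Gaussian SCVs observed on a set $U$ of datasets, the Fisher information is block diagonal over pairs of sources. The block for $(u,v)$, per sample, is [4], [6]

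$$F_U=\begin{bmatrix}C_m^{-1}\circ C_n&I\\ I&C_n^{-1}\circ C_m\end{bmatrix}.\tag{5}$$

Here $C_m,C_n$ are restricted to $U$, and $\circ$ is the entrywise product. We index $F_U$ by datasets, in $2\times2$ blocks. The CRLB for $\sqrt T z_i$ is $(F_U^{-1})_{ii}$.

### B. Matrix concentration

Independent random symmetric matrices satisfy [14, Lemma 3.5.1]

$$\mathrm E\operatorname{tr}\exp\Big(\sum_jX_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathrm Ee^{X_j}\Big).\tag{6}$$

**Lemma 2:** Let $Y_1,\dots,Y_b$ be i.i.d. positive semidefinite $D\times D$ matrices with $\sum_j\mathrm EY_j\preceq I$, and let $0<\eta\le1$. The probability that $\|\sum_j(Y_j-\mathrm EY_j)\|\ge\eta$ is at most

- (a) $2D\,e^{-\eta^2/(3\rho)}$, if $\|Y_j\|\le\rho$;
- (b) $8(1+b\rho)\,e^{-\eta^2/(3\rho)}$, if $\operatorname{tr}Y_j\le\rho$.

*Proof:* These are cases of the matrix Bernstein inequality and its intrinsic-dimension version [14, Thms. 6.6.1, 7.7.1]. The centered summands have norm at most $\rho$ and total variance at most $\rho\sum_j\mathrm EY_j$. In (b), raise the top eigenvalue of this bound to $\rho$. Its ratio of trace to norm is then at most $1+b\rho$. The cited theorem requires $\eta\ge\sqrt\rho+\rho/3$, but otherwise our bound exceeds 1. ∎

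## IV. The Optimal Subset Size

**Theorem 1 (subset size for identifiability):**

- (a) If $\gamma>0$, there is an identifying subset of at most $C\gamma^{-1}\log N$ datasets. A randomized polynomial-time procedure, given only the cross-covariances, finds an identifying subset whose expected size obeys this bound.
- (b) For all integers $M\ge1$ and $h\ge3$, there are Gaussian models with $N=2^h-1$, $\gamma=1/(9M)$ and arbitrarily large $K$ that have the following property. For every subset of size $b\le(h-2)/(18\gamma)$, some dataset has two sources that are independent of the whole subset.
- (c) In these models, $b\le\frac12M\log M$ uniform draws fail in the same way with probability tending to 1 as $M\to\infty$.

In (b), rotating the two sources does not change the joint law of that dataset and the subset. No regression rule can separate them, even given the subset's true sources.

In words: *the subset size is governed by the margin and by $\log N$, and not by $K$.*

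### A. Upper bound

*Proof:* The procedure has three steps.

1. Draw $b_0=\lceil4\gamma^{-1}\log(4N)\rceil$ datasets uniformly. While $\sum_{k\in S}C^{[i,k]}C^{[k,i]}$ is singular for some $i$, add $i$. Call the result $S_0$.
2. Add $\lceil\log_{4/3}N^2\rceil$ batches, each of $2\lceil128/\gamma\rceil$ uniform draws.
3. While $\nu(S)=\dim\ker Q_S-N$ is positive, add one or two datasets that decrease it.

*Step 1.* Fix $n$ and put $X=\frac{b_0}2\Psi_n-\sum_js_js_j^*$, where the $s_j$ are the $n$th sources of the drawn datasets. We have

$$\log\mathrm Ee^{-s_js_j^*}=\log\big(I-(1-e^{-1})\Psi_n\big)\preceq-\Psi_n/2 .$$

So (6) gives $\mathrm E\operatorname{tr}e^X\le\operatorname{tr}I$. Since $\operatorname{tr}X=-b_0/2$, the nonnegative convex function $\phi(x)=e^x-1-x$ satisfies $\mathrm E\operatorname{tr}\phi(X)\le b_0/2$.

Charge each added dataset $i$ to an index $n$ for which $s_n^{[i]}$ is orthogonal to the current subset. The sources charged to $n$ are orthonormal. By Lemma 1, each of them satisfies $\langle s,Xs\rangle\ge b_0\gamma/4\ge\log(4N)$. By Jensen's inequality, each contributes at least $\phi(\log 4N)\ge N$ to $\operatorname{tr}\phi(X)$. Summing over $n$ gives $\mathrm E|S_0|\le3b_0/2$. All coverages are now positive.

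*Step 2.* Let $S\supseteq S_0$ and fix $(m,n)$. Call $k,l$ adjacent if $(c_m^{kl},c_n^{kl})\ne0$. By (3), the kernel of $q_{mn}$ on $S$ has a basis of vectors that are $\pm1$ on one connected component and zero elsewhere. Call these components *live*. In particular, $\nu(S_0)\le N^2|S_0|$.

A live component *survives* in $S'\supseteq S$ if its vector on $S$ extends to a kernel vector on $S'$. Every dataset is adjacent to $S$. So each live component of $S'$ contains either one surviving component of $S$, or at least two live components that do not survive. Hence

$$\#\{\text{live in }S'\}\le\tfrac12\big(\#\{\text{live in }S\}+\#\{\text{survivors}\}\big).\tag{7}$$

Fix a live component $\Omega$ with vector $z$, and put $\alpha=\gamma/64$. Call $i\in[K]$ *consistent* if $z$ extends to a kernel vector on $S\cup\{i\}$. The value $z_i\in\{0,\pm1\}$ is then unique. Two consistent datasets *conflict* if their values violate (3). Let $\mathcal X$ contain the inconsistent datasets and those that conflict with at least $\alpha K$ datasets.

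We claim that $|\mathcal X|\ge\alpha K$, except for at most one $\Omega$ when $m=n$. Suppose that $|\mathcal X|<\alpha K$. Define $z'$ on $[K]$ by $z_i'=z_i$ outside $\mathcal X$ and $z_i'=0$ on $\mathcal X$. Let $\mu K$ be the size of its support. By Lemma 1, at least $\gamma K/2$ datasets are adjacent to $\Omega$, so $\mu>0$.

A pair contributes to the full-set form $q_{mn}(z')$ only if one member is in the support and the other is in $\mathcal X$ or conflicts with it. Each term is at most 4. Therefore

$$q_{mn}(z')\le2\mu\cdot2\alpha\cdot4=\gamma\mu/4 .$$

For $m\neq n$ this contradicts (2). For $m=n$, we have $\operatorname{Var}(z')=\mu(1-\mu)$, so (2) forces $\mu>1/2$. Datasets in the support are adjacent to no component other than $\Omega$. So $\mu>1/2$ holds for at most one $\Omega$, which proves the claim.

Now let $|\mathcal X|\ge\alpha K$. The first half of a batch meets $\mathcal X$ except with probability $e^{-2}$. If the dataset met is consistent, the second half contains a conflicting one except with probability $e^{-2}$. So $\Omega$ survives with probability less than $1/2$. By (7), each batch multiplies $\mathrm E\nu$ by at most $3/4$. After step 2, $\mathrm E\nu\le\mathrm E|S_0|$.

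*Step 3.* If $\nu>0$, the claim applies to some live component. Adding an inconsistent dataset or a conflicting pair prevents its survival, and decreases $\nu$ by (7). This step adds at most $2\mathrm E|S_0|$ datasets on average. The expected total is $O(\gamma^{-1}\log N)$. ∎

### B. Lower bound

*Proof:* We adapt the parity example for set cover [15, Ch. 13]. Index the SCVs by the nonzero $n\in\mathbb F_2^h$. Index the datasets by $k=(a,y,a',y')\in([M]\times\mathbb F_2^h)^2$, with equally many replicas of each. Set

$$s_n^{[k]}=\big(g_{n,a,n\cdot y}+g'_{n,a',n\cdot y'}+e_n^{[k]}\big)/\sqrt3,$$

where all variables $g,g',e$ are independent standard Gaussians.

Let $\chi_n(k,l)$ and $\chi_n'(k,l)$ indicate that the $n$th sources of $k$ and $l$ share their $g$ term and their $g'$ term, respectively. Then $c_n^{kl}=(\chi_n+\chi_n')/3$ for $k\ne l$. We may use this formula in $q_{mn}$ for $k=l$ too, since those terms vanish either way. With $p=1/(2M)$,

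$$q_{mn}(z)=\tfrac29\Big[(2p+2p^2)\|z\|^2-\operatorname{avg}_{k,l}z_kz_l(\chi_m+\chi_m')(\chi_n+\chi_n')\Big].$$

For $m\ne n$, the product in the last term is nonnegative, and all its row averages equal $p+2p^2$. The smallest eigenvalue of $q_{mn}$ is therefore $2p/9$.

For $m=n$, the product acts as $p\Pi_n+p\Pi_n'+2p^2\Pi_n''$. These three orthogonal projections average over the classes of $\chi_n$, $\chi_n'$ and $\chi_n\chi_n'$. The first two partitions are independent, so $\Pi_n+\Pi_n'\preceq I$ on mean-zero vectors. Hence $\gamma=2p/9=1/(9M)$.

Now let $b\le M(h-2)/2$. Some value $a$ occurs at most $(h-2)/2$ times in $S$, and so does some value $a'$. The accompanying vectors $y$ and $y'$ number at most $h-2$, so two distinct nonzero $m,n$ are orthogonal to all of them. Choose $y_0$ with $m\cdot y_0=n\cdot y_0=1$. Sources $m$ and $n$ of dataset $(a,y_0,a',y_0)$ share no Gaussian term with $S$. This proves (b).

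In (c), the coupon collector theorem shows that some $a$ and some $a'$ are missed altogether, with probability tending to 1. ∎

A positive margin may still be tiny. The next section shows that a slightly larger subset keeps almost all of it.

## V. Random Subsets Preserve the Margin

**Theorem 2 (margin preservation):** Let $\gamma>0$ and $0<\varepsilon,\delta\le1/2$. Let $S$ consist of $b$ independent uniform draws, where $b$ is even and

$$b\ge\frac{C}{\varepsilon^3\gamma}\log\frac{N}{\varepsilon\gamma\delta}.\tag{8}$$

With probability at least $1-\delta$, we have $\gamma(S)\ge(1-\varepsilon)\gamma$ and $d_n^i(S)\ge(1-\varepsilon)d_n^i$ for all $n$ and all $i\in[K]$.

By Theorem 1(b),(c), the dependence on $N$ and $\gamma$ is optimal for uniform sampling.

*Proof:* There are two obstacles: $q_{mn}$ is quadratic in the sampling weights, and its dimension grows with $K$. We first treat the coverages and remove $K$. We then sample the two sides of a bipartite form one at a time, and average over bipartitions.

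Put $\eta=\varepsilon/10$. For a pair $(m,n)$, let $j=1$ if $m\neq n$ and $j=2$ if $m=n$. We must control the $j$th smallest eigenvalue of $q_{mn}$.

### A. Coverages

Apply Lemma 2(b) to the matrices $b^{-1}(\Psi_n+\gamma I)^{-1/2}ss^*(\Psi_n+\gamma I)^{-1/2}$, where $s$ runs over the drawn sources. Their traces are at most $1/(b\gamma)$. Except with probability $\delta/2$, for all $n$ and $i$,

$$d_n^i(S)\ge d_n^i-\eta(d_n^i+\gamma)\ge(1-3\eta)d_n^i .$$

The last step uses Lemma 1.

### B. Removing the dependence on $K$

Let $S'$ consist of $B=b^2+\lceil256N^2/(\delta\eta^4\gamma^4)\rceil$ uniform draws. We show that $\gamma(S')\ge(1-2\eta)\gamma$ except with probability $\delta/8$. As in [16], we compare operators on a common feature space.

Take $D_k\in[\gamma,2]$ from (4) for the full set, and put $\theta=(1-\eta)\gamma$. On a subspace of codimension $j-1$,

$$2|\operatorname{avg}z_k\psi_k|^2\le\operatorname{avg}(D_k-\gamma)z_k^2\le(1-\eta\gamma/2)\operatorname{avg}(D_k-\theta)z_k^2 .$$

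A linear map and its adjoint have the same nonzero singular values. So the $j$th largest eigenvalue of $\Gamma=\operatorname{avg}_k2\psi_k\psi_k^*/(D_k-\theta)$ is at most $1-\eta\gamma/2$.

Let $\Gamma'$ and $\Psi_n'$ be the corresponding averages over $S'$, with the same $D_k$. Then

$$\mathrm E\|\Gamma'-\Gamma\|_F^2\le\frac4{\eta^2\gamma^2B},\qquad\mathrm E\|\Psi_n'-\Psi_n\|_F^2\le\frac1B .$$

By Markov's inequality, all these deviations, over all $m,n$, are at most $\eta\gamma/2$ except with probability $\delta/8$.

Reversing the adjoint argument on $S'$ gives $2|\operatorname{avg}z_k\psi_k|^2\le\operatorname{avg}(D_k-\theta)z_k^2$ in codimension $j-1$. Also $d_m^k(S')+d_n^k(S')\ge D_k-\eta\gamma$. Now (4) yields $\gamma(S')\ge\theta-\eta\gamma$.

### C. Sampling one side of a bipartite form

For lists $L,R$ and vectors $u,v$ indexed by them, define $\beta_{L,R}(u,v)=\operatorname{avg}_{l\in R}\beta_l(u,v_l)$, where

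$$\beta_l(u,t)=\operatorname{avg}_{k\in L}\big[(u_kc_n^{kl}-c_m^{kl}t)^2+(u_kc_m^{kl}-c_n^{kl}t)^2\big].$$

This form is symmetric in its two sides. Let $g(L,R)$ be its $j$th smallest eigenvalue relative to $\|u\|^2+\|v\|^2$. When $m=n$, the constant vector $(1,1)$ is in its kernel.

**Lemma 3:** Suppose that $g(L,R)\ge g$, where $0<g\le2$, and that $|R|\ge1/\eta$. If $R'$ consists of $b/2$ uniform draws from $R$, then $g(L,R')\ge(1-3\eta)g$ except with probability $4|L|e^{-\eta^3gb/36}$.

*Proof:* Complete the square:

$$\beta_l(u,t)=p_l(u)+D_l\,(t-t_l(u))^2,\qquad D_l=d_m^l(L)+d_n^l(L).$$

Here $p_l$ is a nonnegative quadratic form and $t_l$ is linear. Setting $t=0$ gives

$$p_l(u)+D_lt_l(u)^2\le2\|u\|^2.\tag{9}$$

Testing the hypothesis with $u=0$ and $v$ the indicator of $l$ gives $D_l\ge g(1-1/(2|R|))$. Put $\theta=(1-\eta)g$, so that $D_l-\theta\ge g\eta/2$. Define

$$e_l^\theta(u)=\theta\|u\|^2+\frac{\theta D_l}{D_l-\theta}\,t_l(u)^2 .$$

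Direct minimization gives

$$\min_v\big[\beta_{L,R}(u,v)-\theta(\|u\|^2+\|v\|^2)\big]=\operatorname{avg}_Rp_l(u)-\operatorname{avg}_Re_l^\theta(u).\tag{10}$$

The bracket has at most $j-1$ negative eigenvalues, and the minimizer is linear in $u$. So on a subspace $\mathcal U$ of codimension at most $j-1$,

$$P(u):=\operatorname{avg}_Rp_l(u)\ge\operatorname{avg}_Re_l^\theta(u)\ge\theta\|u\|^2 .$$

By (9), $p_l\le2P/\theta$ and $e_l^\theta\le(1+4/(g\eta))P$ on $\mathcal U$. Both are at most $6P/(g\eta)$. Apply Lemma 2(a) to each family, in the inner product defined by $P$. Except with the stated probability,

$$\operatorname{avg}_{R'}p_l\ge(1-\eta)P,\qquad\operatorname{avg}_{R'}e_l^\theta\le(1+\eta)P\qquad\text{on }\mathcal U.$$

For $\theta'=(1-2\eta)\theta$ we have $e_l^{\theta'}\le(1-2\eta)e_l^\theta$. So (10), written for $R'$ and $\theta'$, is nonnegative on $\mathcal U$. This gives $g(L,R')\ge\theta'\ge(1-3\eta)g$. ∎

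### D. Averaging over bipartitions

For $L=R=S'$, put $z=(u+v)/2$ and $w=(u-v)/2$. With $D_k$ taken on $S'$, expansion gives

$$\beta_{S',S'}(u,v)=2q_{mn}(z)+2\operatorname{avg}D_kw_k^2+4|\operatorname{avg}w_k\psi_k|^2 .$$

By Lemma 1, $g(S',S')\ge\gamma(S')$.

Draw $S$ from $S'$ with replacement. Any fixed split of its positions into halves $L,R$ gives two independent samples. Apply Lemma 3 to each side in turn. Except with probability $8N^2Be^{-\eta^3\gamma b/72}$, we get $g(L,R)\ge(1-8\eta)\gamma$ for all pairs $(m,n)$. Call such a split *good*. By Markov's inequality and (8), at least a fraction $1-\eta$ of all splits are good, except with probability $\delta/8$.

Let $z$ be indexed by $S$. Two distinct positions are separated by a fraction $b/(2(b-1))$ of the splits, and the diagonal terms of $q_{mn}$ vanish. Hence

$$\operatorname{avg}_{\text{splits}}\beta_{L,R}(z|_L,z|_R)=\frac{2b}{b-1}\,q_{mn}(z).$$

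Every split contributes a nonnegative amount. A good split contributes at least $2(1-8\eta)\gamma\|z\|^2$, with $\operatorname{Var}(z)$ in place of $\|z\|^2$ if $m=n$. Therefore

$$\gamma(S)\ge(1-1/b)(1-\eta)(1-8\eta)\gamma\ge(1-\varepsilon)\gamma .$$

Since $B\ge b^2$, the positions drawn from $S'$ are distinct with probability at least $1/2$. Conditional on this event, $S$ is an i.i.d. uniform sample from $[K]$. Conditioning at most doubles the failure probability $\delta/4$. Together with part A, this proves Theorem 2. ∎

## VI. Separating All Datasets in Linear Time

We now turn Theorem 2 into a finite-sample algorithm. Step 2 and the random combination in step 3 follow the commutant approach of [12]. Step 4 keeps the first term of the analytic regression objective of [7].

1. *Partitioning.* Draw $S$ as in Theorem 2 with $\varepsilon=1/2$. Whiten each dataset, and compute the sample cross-covariances $\hat C^{[i,k]}$ for $i\in[K]$ and $k\in S$.
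2. *Subset eigenproblem.* Restrict the sample version of $Q_S$ to tuples of symmetric matrices. Let $\hat V$ be an isometry from $\mathbb R^N$ onto the span of its $N$ lowest eigenvectors. Write $\hat V_k\xi$ for the $k$th matrix of $\hat V\xi$, and label the first entry of $S$ by 1.
3. *Subset sources.* Repeatedly draw a standard Gaussian $\xi$. Keep the top eigenvector of $\hat V_1\xi$ if two tests pass:
   - its eigengap is at least $\zeta|\xi|$, where $\zeta=c_0/\sqrt{N\log N}$ for a small absolute constant $c_0$;
   - its inner products with the vectors already kept are below $1/2$ in modulus.

   Stop at $N$ vectors $\tilde a_n$. Put $\xi_n=\hat V_1^\top(\tilde a_n\tilde a_n^\top)$, and let $\hat a_n^{[k]}$ be the top eigenvector of $\hat V_k\xi_n$.
4. *Regression.* For each $i\in[K]$, take the $n$th demixing vector to be the top left singular vector of the matrix with columns $\hat C^{[i,k]}\hat a_n^{[k]}$, $k\in S$.

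**Theorem 3 (finite-sample recovery):** Let the SCVs be Gaussian with i.i.d. samples, let $\gamma>0$, and suppose that

$$T\ge C\gamma^{-1}bN\log N\,\big(N+\log(K/\delta)\big).$$

With probability at least $1-2\delta$, up to signs and a common permutation, every row of every $W^{[i]}A^{[i]}-I$ has norm at most

$$\frac C\gamma\sqrt{\frac{N+\log(K/\delta)}T}.$$

On this event, the expected time is $O(KbN^2T)+\operatorname{poly}(N,b)$.

In words: *$K$ may grow exponentially with $T$, and no subset sources need to be known.*

*Proof:* Theorem 2 and Lemma 1 give $\gamma(S)\ge\gamma/2$ and $d_n^i(S)\ge\gamma/4$, except with probability $\delta$.

The sources of any two datasets have joint covariance of norm at most 2. By Gaussian covariance concentration [17, Sec. 4.7] and a union bound, all their sample covariances have error $O(\sqrt{(N+\log(K/\delta))/T})$, except with probability $\delta$. A whitened dataset equals an orthogonal matrix times its symmetrically whitened sources. Taking these orthogonal matrices as the $A^{[k]}$ in (1), we get

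$$\|\hat C^{[i,k]}-C^{[i,k]}\|\le\eta:=C\sqrt{(N+\log(K/\delta))/T}.$$

The rest of the proof uses no other property of the samples.

*Step 2.* The map $Z\mapsto(Z_kC^{[k,l]}-C^{[k,l]}Z_l)_{k,l}$ is perturbed by at most $2\eta$. So every unit $Z$ in the range of $\hat V$ has $Q_S(Z)\le16\eta^2$. It lies within $4\eta\sqrt{2/\gamma}$ of the range of $V:\xi\mapsto\sum_n\xi(n)E_n$. After a rotation of $\mathbb R^N$, which does not affect the algorithm,

$$\|\hat V-V\|\le\omega:=C\eta/\sqrt\gamma,\qquad\|\hat V_1-V_1\|\le\sqrt b\,\omega .$$

By the assumption on $T$, $\sqrt b\,\omega$ is a sufficiently small multiple of $\zeta$.

*Step 3.* The eigenvalues of $V_1\xi$ are the coordinates of $\xi$. The Gaussian hazard rate at $x$ is at most $1+\max(x,0)$. Conditioning on the second largest coordinate therefore shows that the top two differ by at least $2\zeta|\xi|$ with probability at least $1/2$, if $c_0$ is small. Such a draw passes the gap test.

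By the Davis–Kahan theorem [17, Sec. 4.5], any draw that passes the gap test gives a vector within $0.05$ of $\pm a_n^{[1]}$, where $n$ indexes its largest coordinate. By symmetry, all $N$ directions appear in $O(N\log N)$ expected draws. The second test keeps each direction once.

After relabeling, $\xi_n$ is within $0.2$ of the $n$th coordinate vector. So $V_k\xi_n$ has top eigenvector exactly $a_n^{[k]}$, with gap at least $0.6$. Davis–Kahan gives $\operatorname{avg}_k|\hat a_n^{[k]}\mp a_n^{[k]}|^2\le C\omega^2$.

*Step 4.* Divide the regression matrix by $\sqrt b$. It is then within $\eta+C\omega$ of a rank-one matrix with left singular vector $a_n^{[i]}$ and singular value $\sqrt{d_n^i(S)}\ge\sqrt\gamma/2$. Its top left singular vector therefore has error at most $C\eta/\gamma$. Undoing the whitening adds $O(\eta)$.

Steps 1 and 4 cost $O(KbN^2T)$. Steps 2 and 3 do not involve $K$. ∎

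## VII. Attaining the CRLB of All Datasets

We next compare the subset method with the best asymptotic accuracy available from all $K$ datasets. This section assumes the following:

- The SCVs are Gaussian with i.i.d. samples, and $\gamma>0$.
- There are diagonal noise covariances $\Delta_n$ with $\sigma^2I\preceq\Delta_n\preceq C_n$, where $\sigma>0$.
- $F_{[K]}\succeq\lambda I$ for every pair of sources, where $\lambda>0$.

The constants $C_*,c_*>0$ depend only on $\sigma$ and $\lambda$.

Write $\Delta_n^{-1/2}C_n\Delta_n^{-1/2}=I+L_n$, where $L_n$ is the Gram matrix of vectors $f_n^k$. Define

$$\bar M_n=I+b\operatorname{avg}_{k\in[K]}f_n^kf_n^{k\top},\qquad\rho(b)=\max_{n,i}\ f_n^{i\top}\bar M_n^{-1}f_n^i .$$

This is a rescaled maximal ridge leverage score [18]. If the projection onto the range of each $L_n$ has diagonal entries at most $r/K$, then $\rho(b)\le r/b$. This holds when each $L_n$ is block constant on $r$ groups of equal size.

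We refine the output of Section VI by two Fisher scoring steps [19, Sec. 5.7]. They are one-step versions of the subset and regression stages of the numerical regIVA-G method of [1].

On a set $U$, let $\hat C_{mn}$ be the sample cross-covariance of estimated SCVs $m$ and $n$. Let $\hat F_U$ be the plug-in version of (5), and put

$$\nabla_U=\big(\operatorname{diag}(\hat C_m^{-1}\hat C_{mn}),\ \operatorname{diag}(\hat C_n^{-1}\hat C_{nm})\big).$$

First compute $\hat z_S=\hat F_S^{-1}\nabla_S$ and update the subset. Then, for each $i\notin S$ and $U=S\cup\{i\}$, compute $\hat z_i=((\hat F_U)_{ii})^{-1}(\nabla_U)_i$ and update dataset $i$. An update multiplies $W^{[k]}$ on the left by $I-\hat E^{[k]}$, where $\hat E^{[k]}$ has zero diagonal and off-diagonal pairs $\hat z_k$. The total cost keeps the same order.

**Theorem 4 (efficiency):** Let $b$ satisfy (8) with $\varepsilon=1/2$. Suppose that $\rho(b)\log(Nb/\delta)\le c_*$ and $K\ge b^2/\delta$. With probability at least $1-3\delta$ over $S$:

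- (a) For every $i\in[K]$ and every pair of sources, $\sqrt Tz_i$ is asymptotically centered normal as $T\to\infty$, uniformly in $K$. Its asymptotic covariance satisfies
$$\Sigma_i\preceq\big(1+C_*\rho(b)\big)\,(F_{[K]}^{-1})_{ii}.$$
- (b) For some pair and some $i\notin S$, the CRLB for $u_i$ from $S\cup\{i\}$ is at least $(1+\frac45\rho(b))/(1+C_*\rho(K))$ times the CRLB from all datasets.

Moreover:

- (c) The models of Theorem 1(b) with $M\ge2$ satisfy the three assumptions with $\sigma^2=\lambda=1/3$, and have $\rho(b)\le4M/b$. For $b\ge M$ and all large $K$, *every* subset of size $b$ has a CRLB ratio of at least $1+M/(2b)$ for some $u_i$.

Thus, when $\rho(b)\le r/b$ and $\sigma,\lambda,\delta$ are fixed,

$$K_b=O\big(\gamma^{-1}\log(N/\gamma)+r\log(Nr)+r/\varepsilon\big)$$

datasets give the full CRLB within a factor $1+\varepsilon$ on every source. By (c), no selection rule removes the term $r/\varepsilon$.

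*Proof:* We compute the asymptotic covariance, show that $F_S$ stays bounded below, and compare both covariances with a common $2\times2$ matrix.

### A. Asymptotic covariance

The draws are distinct and avoid a fixed maximizer in the definition of $\rho(b)$, except with probability $b(b+1)/(2K)\le\delta$. Fix such an $S$ that also satisfies Theorem 2 and the bounds in part B.

The estimate for dataset $i$ involves at most $b+1$ datasets. So the proof of Theorem 3 gives initial errors $O_P(T^{-1/2})$ with constants that do not depend on $K$. The same uniformity holds for the remainders below.

Let $R_{mn}$ be the sample cross-covariance of the true SCVs. Then

$$\hat C_{mn}=R_{mn}+\operatorname{diag}(u)C_n+C_m\operatorname{diag}(v)+O_P(1/T).$$

Hence $\nabla_U=\xi_U+F_Uz+O_P(1/T)$, where $\xi_U=(\operatorname{diag}(C_m^{-1}R_{mn}),\operatorname{diag}(C_n^{-1}R_{nm}))$. This is an average of $T$ i.i.d. centered vectors with covariance $F_U$. After the updates, up to $O_P(1/T)$,

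$$z_S=-F_S^{-1}\xi_S,\qquad z_i=-F_{ii}^{-1}\big((\xi_U)_i+F_{iS}z_S\big),$$

where $F_{ii}$ and $F_{iS}$ are blocks of $F_U$.

The $i$th entry of $C_m^{-1}s_m$ is independent of the subset's sources, and likewise for $n$. So $(\xi_U)_i$ is uncorrelated with $\xi_S$. Therefore

$$\Sigma_i=\begin{cases}(F_S^{-1})_{ii},&i\in S,\\[2pt] F_{ii}^{-1}+F_{ii}^{-1}F_{iS}F_S^{-1}F_{Si}F_{ii}^{-1},&i\notin S.\end{cases}\tag{11}$$

### B. The subset's Fisher information

Rescale the sources so that $C_n=I+L_n$. This preserves the comparisons in the theorem and replaces $\lambda$ by $\lambda\sigma^2$, which we rename $\lambda$. Put $\kappa=\sigma^{-2}$, so that $1+|f_n^k|^2\le\kappa$, and put $\rho=\rho(b)$.

Let $M_n^U=I+\sum_{k\in U}f_n^kf_n^{k\top}$. Let $H_n$ have entries $f_n^{k\top}(M_n^U)^{-1}f_n^l$ for $k,l\in U$. The Woodbury identity gives $C_n^{-1}=I-H_n$ on $U$, with $0\preceq H_n\preceq I$. Substitution in (5) yields

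$$F_U=J-\Lambda_U-\mathcal B^\top\mathcal M_U^{-1}\mathcal B.\tag{12}$$

Here $\Lambda_U$ is diagonal with entries $(H_m)_{kk}$ and $(H_n)_{kk}$, $J=\bigoplus_kJ_k$, and $\mathcal Bz=\sum_k\mathcal B_kz_k$, where

$$J_k=\begin{bmatrix}1+|f_n^k|^2&1\\1&1+|f_m^k|^2\end{bmatrix},\qquad\mathcal B_kz_k=\big(u_k\,f_m^k\otimes f_n^k,\ v_k\,f_n^k\otimes f_m^k\big),$$

$$\mathcal M_U=(M_m^U\otimes I)\oplus(M_n^U\otimes I).$$

Since $F_{[K]}\succeq\lambda I$, we have $\lambda I\preceq J\preceq2\kappa I$. We also have $\mathcal B^\top\mathcal M_{[K]}^{-1}\mathcal B\preceq(1-\tau)J$, where $\tau=\lambda/(2\kappa)$. Passing to the adjoint and multiplying by $b/K$ gives

$$b\operatorname{avg}_k\mathcal B_kJ_k^{-1}\mathcal B_k^\top\preceq(1-\tau)\bar{\mathcal M},\qquad\bar{\mathcal M}=(\bar M_m\otimes I)\oplus(\bar M_n\otimes I).$$

The matrices $\bar M_n^{-1/2}f_n^kf_n^{k\top}\bar M_n^{-1/2}$ have trace at most $\rho$. The matrices $\bar{\mathcal M}^{-1/2}\mathcal B_kJ_k^{-1}\mathcal B_k^\top\bar{\mathcal M}^{-1/2}$ have trace at most $\rho/\tau$. By Lemma 2(b), except with probability $\delta$, for all $m\neq n$,

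$$(1-\tfrac\tau4)\bar M_n\preceq M_n^S\preceq(1+\tfrac\tau4)\bar M_n,\qquad\sum_{k\in S}\mathcal B_kJ_k^{-1}\mathcal B_k^\top\preceq(1-\tfrac{3\tau}4)\bar{\mathcal M}.\tag{13}$$

The last sum is thus at most $(1-\tau/2)\mathcal M_S$. Also $(H_n)_{kk}\le2\rho$ whenever $U\supseteq S$. Passing back through the adjoint, (12) gives

$$F_S\succeq\tfrac\tau2J-2\rho I\succeq\tfrac{\tau\lambda}4I .$$

### C. Comparison with the full CRLB

Let $U=S\cup\{i\}$. By (12), $F_{ii}\succeq J_i-2\kappa\rho I$. The other nonzero entries of block row $i$ have the form $-(H_m)_{ik}(L_n)_{ik}$, or the same with $m,n$ exchanged. Since $\sum_k(H_m)_{ik}^2\le(H_m)_{ii}\le2\rho$, this part of the row has squared norm at most $2\kappa^2\rho$.

Insert these bounds in (11), using a Schur complement when $i\in S$. We obtain $\Sigma_i\preceq(1+C_*\rho)J_i^{-1}$. Since $F_{[K]}\preceq J$, we also have $J_i^{-1}\preceq(F_{[K]}^{-1})_{ii}$. This proves (a).

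The same Schur complement bound with $U=[K]$ gives

$$(F_{[K]}^{-1})_{ii}\preceq(1+C_*\rho(K))J_i^{-1}.\tag{14}$$

Now take any $S$ and $i\notin S$, and put $x_i=f_m^{i\top}(M_m^S)^{-1}f_m^i$. On $U=S\cup\{i\}$ we have $1-(H_m)_{ii}=1/(1+x_i)$. So $F_{ii}$ is obtained from $J_i$ by dividing the first diagonal entry by $1+x_i$ and not increasing the second. The CRLB for $u_i$ from $U$ is therefore at least

$$(F_{ii}^{-1})_{11}\ge(1+x_i)(J_i^{-1})_{11}.\tag{15}$$

For the maximizer in $\rho(b)$, (13) gives $x_i\ge\frac45\rho$. With (14), this proves (b).

### D. The lower bound for every subset

In the models of Theorem 1(b), take $\Delta_n=I/3$. Then $L_n=pK(\Pi_n+\Pi_n')$, $|f_n^k|^2=2$ and $J\succeq2I$. The projection onto the range of $L_m$ is at most $\Pi_m+\Pi_m'$, whose diagonal is $4M/K$. So $\rho(b)\le4M/b$.

For $U=[K]$ we have $H_m\preceq\Pi_m+\Pi_m'$. The Schur product theorem and the row averages of Section IV-B give $\|H_m\circ L_n\|\le1+1/M$. Since $K\ge64M^2$, (12) yields

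$$F_{[K]}\succeq(1-1/M-4M/K)I\succeq I/3 .$$

The matrix $\operatorname{avg}_kf_m^kf_m^{k\top}$ has $r=4M-1$ nonzero eigenvalues, each at least $p$. On its range, $M_m^S$ has trace at most $r+2b$. For $b\ge M$, the arithmetic–harmonic mean inequality gives

$$\operatorname{avg}_{i\in[K]}x_i\ge\frac{pr^2}{r+2b}\ge\frac{3M}{4b}.$$

Members of $S$ have $x_i<1$, so they contribute at most $b/K$. Since $\rho(K)\to0$, (14) and (15) prove (c). ∎

## VIII. Discrepancy Minimization Can Lose Identifiability

The coreIVA-G criterion [1, Eq. (12)] matches the mean of the projections $P_k=\sum_ns_n^{[k]}s_n^{[k]*}$. With known statistics it is, up to scale,

$$\mathcal R(S,w)=\Big\|\sum_{k\in S}w_kP_k-\operatorname{avg}_{k\in[K]}P_k\Big\|_F^2 .$$

It is minimized over sets of $b$ distinct datasets and over real weights $w_k$.

**Theorem 5 (failure of the discrepancy):** There is a family of Gaussian models with $N=2$ and $\gamma\ge c$ such that, for every fixed $b$ and all large $K$ in the family, every minimizer of $\mathcal R$ has $\gamma(S)=0$.

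By Theorem 2, a large enough random subset succeeds in the same models with high probability.

*Proof:* Let $s_n^{[k]}=\sqrt{y_n^k}\,g_n+\sqrt{1-y_n^k}\,e_n^{[k]}$, with independent standard Gaussians $g_n,e_n^{[k]}$. Use three equally frequent types:

$$(y_1^k,y_2^k)\in\big\{(\tfrac34,\tfrac34),\ (\tfrac12,\tfrac14),\ (\tfrac14,\tfrac12)\big\}.$$

Replacing $c_n^{kk}$ by $y_n^k$ changes each $q_{mn}$ by at most $\|z\|^2/K$. The resulting form splits into two parts. On vectors with mean zero within each type, it is diagonal and bounded below. On vectors constant within each type, it is a fixed three-dimensional form. By (3), the kernel of that form is trivial for $m\ne n$ and consists of the constants for $m=n$. So $\gamma\ge c$ for large $K$.

With $w_k=0$ outside $S$,

$$\mathcal R=\sum_{n=1}^2\Big[\Big(\sum_kw_ky_n^k-\tfrac12\Big)^2+\sum_k\big(1-(y_n^k)^2\big)\big(w_k-\tfrac1K\big)^2\Big].$$

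There are finitely many type compositions of $S$. For each, the minimum over $w$ converges as $K\to\infty$ to the minimum with $1/K$ deleted. In that limit, the $n$th bracket alone has minimum

$$\frac14\Big(1+\sum_{k\in S}\frac{(y_n^k)^2}{1-(y_n^k)^2}\Big)^{-1}.$$

This is strictly smallest when all members of $S$ have the first type. In that case the same weights minimize both brackets. So for large $K$, every minimizer uses only the first type. On such a subset $C_1=C_2$, and $\gamma(S)=0$. ∎

The discrepancy favors datasets with little noise, whether or not they distinguish the SCVs. The margin $\gamma(S)$ detects this failure. The coverages can be checked blindly too, since $\min_nd_n^i(S)$ is the smallest eigenvalue of $\operatorname{avg}_{k\in S}C^{[i,k]}C^{[k,i]}$. Both checks take time linear in $K$.

## IX. Conclusion

Subset-based second-order JBSS needs $\Theta(\gamma^{-1}\log N)$ datasets in the worst case, however large the full collection is. Uniform sampling costs an additional $\gamma^{-1}\log(1/\gamma)$ in order, preserves the margin, and supports a linear-time algorithm with finite-sample guarantees. Under the assumptions of Section VII, the loss against the full CRLB has order $\rho(K_b)$ whenever $\rho(K)$ is much smaller.

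The results have limits. They use only correlations and require connected SCVs. They give no reduction for sparse dependence, where $\gamma$ is of order $1/K$ or smaller. The Fisher information assumption in Theorem 4 is stronger than identifiability, and we have not optimized the dependence on $N$ in the sample threshold of Theorem 3. It remains open whether a selected subset of size $O(\gamma^{-1}\log N)$ can retain a constant fraction of the margin when $N$ is much smaller than $1/\gamma$. The subset size needed when higher-order statistics are used is also open.
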